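\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}{\bar p}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lin}{\mathcal{L}_{\mathrm{in}}}
\newcommand{\Lhat}{\hat{\mathcal{L}}_{\mathrm{in}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
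\allowdisplaybreaks

\title{Optimal Adaptive Sampling for Failure Regions\\
of Smooth Random Models with Inexact Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of approximating the set of designs in $[0,1]^d$ at which a random system fails with a prescribed probability $\pb$. The response of the system has smoothness $r$ in the design, the failure probability has smoothness $\alpha$, and a solve with tolerance $\eta$ costs $\eta^{-\gamma}$. Under non-degeneracy conditions, the least expected solver work for accuracy $\eps$ is of order $\pb^{-1}\eps^{-2}+\eps^{-\nu}$, with an explicit exponent $\nu$ governed by $s=\gamma+(d-2)/r$. The upper and lower bounds agree up to constants, apart from a factor $\log^2(1/\eps)$ at critical parameters. If $s<1$, the whole level-set has the cost of a single Monte Carlo estimate. For smooth responses and $\gamma<1$ this happens in every dimension. The upper bound comes from an algorithm which interpolates each sample on its own adaptive grid. The lower bound covers all adaptive randomized algorithms, including those which choose the random input themselves. We also obtain the complexity of approximating the entire failure probability function.
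\end{abstract}

\section{Introduction}

This paper determines how much work is needed to approximate level-sets of the form
\begin{equation}\label{eq:levelset}
  \mathcal L_0:=\{x\in D:\ \PP[G(x,\cdot)>0]=\pb\},\qquad D=[0,1]^d,\quad d\ge2 .
\end{equation}
Here $x$ is a design, $G(x,\omega)$ is the response of a system to a random input $\omega$, and the system fails when $G>0$. The samples $G(\cdot,\omega)$ have smoothness $r\ge1$, and the failure probability has smoothness $\alpha\ge1$. The response is available through a numerical solver, which meets a tolerance $\eta$ at cost $\eta^{-\gamma}$. No regularity in $\omega$ is assumed, so the input may be a random field.

The set \eqref{eq:levelset} separates reliable designs from unreliable ones. Its computation combines a search over designs, an integration over inputs and a discretization of the model. Croci, Haji-Ali and Powell \cite{CHP} proposed an adaptive method for level-sets of noisy functions and applied it to \eqref{eq:levelset} for a hyperelastic beam. If a point value with error $\eps$ costs $\eps^{-1/\beta}$, their bound is at best $\eps^{-1/\beta-(d-1)/\alpha}$. For a single failure probability, multilevel Monte Carlo with selective refinement \cite{EHM} gives $1/\beta=\max\{2,\gamma\}$ up to logarithms; see also \cite{HST,AP}. Together these yield the exponent
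\begin{equation}\label{eq:old}
  \nu_{\mathrm{pt}}=\max\{2,\gamma\}+\frac{d-1}{\alpha}.
\end{equation}
For $\gamma\le2$ this corresponds to the minimax rate of active learning from independent labels \cite{CN,LCK}. However, a solver returns more than a label, and it can be rerun with the same input at another design or tolerance. The optimality benchmark of \cite{CHP} concerns schemes with the same grid structure and refinement method, and leaves open what can be achieved in general.

We answer this question. With $t_+=\max\{t,0\}$ and $s=\gamma+(d-2)/r$, set
\begin{equation}\label{eq:nu}
  \nu=2+\frac{(s-1)_+ + (\min\{r,\alpha\}-1)\,(s-2)_+ + (\alpha-r)_+\,(\gamma-2)_+}{\alpha}.
\end{equation}
Under the assumptions of Section~\ref{sec:setup}, our contributions are:
\begin{itemize}
\item an algorithm with expected error $\eps$ and expected work $\mathcal O(\pb^{-1}\eps^{-2}+\eps^{-\nu})$, uniformly in $\pb$, where the second term gains a factor $\log^2(1/\eps)$ if $s\in\{1,2\}$ or $\gamma=2$;
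\item a lower bound of order $\pb^{-1}\eps^{-2}+\eps^{-\nu}$ for every adaptive randomized algorithm and all values of $d,r,\alpha,\gamma$;
\item the corresponding pair of bounds for the whole function $x\mapsto\PP[G(x,\cdot)>0]$, which show that asking only for a level-set saves exactly one dimension.
\end{itemize}
In particular, the Monte Carlo exponent $2$ is attainable if and only if $\gamma+(d-2)/r\le1$. As $r\to\infty$ the design dimension disappears from the exponent, even when the failure probability is only Lipschitz. Moreover, the penalty for a rare event is added to the cost of resolving the level-set and does not multiply it.

The closest earlier work is \cite{CHP}, from which we take the error metric and the form of the outer refinement loop. The telescoping estimator follows Heinrich and Sindambiwe \cite{HS}, who studied the complexity of parametric integration for smooth integrands, and Giles \cite{Giles}. Solving accurately only when the sign of a sample is in doubt is the idea behind \cite{LX,EHM,HST}. Our averaging of indicators over cells is related to the smoothing used for distribution functions in \cite{GNR}; see also \cite{KN}. We combine these ideas so that a sample is refined only where its own zero set passes close to $\mathcal L_0$, which accounts for the number $d-2$. The lower bounds use the classical average-case and hypercube methods \cite{HS,Tsybakov}. The difficulty there is to build hard instances which respect both kinds of smoothness at once.

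Section~\ref{sec:setup} states the assumptions and the algorithm. Section~\ref{sec:analysis} proves the upper and lower bounds, ending with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:further} treats a uniform error criterion, unbounded constants and degenerate samples. Section~\ref{sec:conclusion} concludes.

\section{Problem Setup and Algorithm Overview}\label{sec:setup}

Fix an atomless probability space $(\Omega,\mathcal F,\PP)$, real parameters $r,\alpha,K\ge1$ and $\gamma\ge0$, and a target $\pb\in(0,1/2]$. All functions are measurable. We write $\mu$ for Lebesgue measure, $|\cdot|$ for the maximum norm and $u\vee v=\max\{u,v\}$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,r,\alpha,\gamma,K$, and never on $\pb$.

For $t\ge1$, let $[u]_t$ be the larger of the Lipschitz constant of $u$ and the H\"older constant, with exponent $t-\lceil t\rceil+1$, of its derivatives of order $\lceil t\rceil-1$. By Taylor's theorem, on a cube of side $h$ the function $u$ is within $\mathcal O([u]_th^t)$ of a polynomial of total degree at most $\lceil t\rceil-1$.

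\begin{assumption}\label{ass:solver}
For all $\omega$ we have $[G(\cdot,\omega)]_r\le K$. Given $x\in D$, $\omega\in\Omega$ and $\eta\in(0,1]$, a solver returns at cost $\eta^{-\gamma}$ a number $\tilde G_\eta(x,\omega)$ with $|\tilde G_\eta(x,\omega)-G(x,\omega)|\le\eta$.
\end{assumption}

The next assumption prevents the response from accumulating at the failure threshold. For a cube $\square\subset D$, define the random volume fraction
\[
  \theta_\square(t):=\mu(\{x\in\square:|G(x,\cdot)|\le t\})/\mu(\square).
\]

\begin{assumption}\label{ass:density}
For all $t\in(0,1]$, all $x\in D$ and all axis-parallel cubes $\square\subset D$ of side $h$,
\[
  \text{(a)}\quad \PP[|G(x,\cdot)|\le t]\le K\pb\,t,
  \qquad\qquad
  \text{(b)}\quad \E[\theta_\square(t)^2]\le K\pb\,t^2/h .
\]
\end{assumption}

\begin{remark}\label{rem:b}
For fixed $\pb$, part (a) is the usual bounded density condition \cite{EHM,HST}. Part (b) says that the zero sets of the samples behave like hypersurfaces in mean square. It follows from (a), with a larger constant, if every sample which takes a value in $[-1,1]$ is monotone in some coordinate, such as a load, with slope at least $c>0$ in modulus. Indeed, $\theta_\square(t)\le2t/(ch)$ in that case. For $d\ge2$ it also follows by integration if the pairs $(G(x,\cdot),G(x',\cdot))$ have densities bounded by $C\pb/|x-x'|$ on $[-1,1]^2$.
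\end{remark}

We measure the failure probability relative to its target, and define
\[
  f(x):=\pb^{-1}\,\PP[G(x,\cdot)>0]-1,\qquad \Lin:=\{x\in D:f(x)\le0\}.
\]

\begin{assumption}\label{ass:smooth}
We have $|f|\le K$ on $D$ and $[f]_\alpha\le K$.
\end{assumption}

\begin{assumption}\label{ass:margin}
For all $t>0$ we have $\mu(\{x\in D:|f(x)|\le t\})\le Kt$.
\end{assumption}

The last condition is the margin condition of \cite[Assumption 2.4]{CHP}. We use it in the form
\begin{equation}\label{eq:margin}
  \int_D\min\{1,t^2/f^2\}\,d\mu=\int_0^1\mu(\{|f|<tu^{-1/2}\})\,du\le2Kt .
\end{equation}
For fixed $\pb$, the normalization by $\pb$ only changes constants. As $\pb\to0$, it describes a window of designs on which the failure probability stays below a fixed multiple of the target.

\begin{example}
Let $G(x,\cdot)=E-\log(1/\pb)+g(x,\cdot)$, where $E$ is a standard exponential variable. Let the field $g$ be independent of $E$, uniformly bounded in $C^r$, and such that $\partial g/\partial x_d\ge c>0$. For small $\pb$ we have $f=\E[e^{g}]-1$, and the density of $G(x,\cdot)$ on $[-1,1]$ is $\mathcal O(\pb)$. All four assumptions hold with $\alpha=r$ and with $K$ independent of $\pb$.
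\end{example}

\begin{definition}\label{def:complexity}
An \emph{algorithm} knows $\PP$ and all the parameters, and accesses $G$ only through the solver. It chooses the arguments $(x,\omega,\eta)$ of each call, and the time at which it stops, from earlier answers and internal randomness. Its \emph{work} is the total cost of its calls.
\begin{itemize}
\item For $d\ge2$, $W_{\mathrm{set}}(\eps)$ is the infimum of the worst-case expected work of algorithms which return a set $\Lhat$ with $\E[\mu(\Lhat\triangle\Lin)]\le\eps$ for every pair $(G,\tilde G)$ satisfying Assumptions~\ref{ass:solver}, \ref{ass:density}, \ref{ass:smooth} and \ref{ass:margin}.
\item For $d\ge1$, $W_{\mathrm{fun}}(\eps)$ is the same quantity for algorithms which return a function $\hat f$ with $\E\|\hat f-f\|_{L^1(D)}\le\eps$. Here Assumption~\ref{ass:margin} is not imposed.
\end{itemize}
\end{definition}

As in \cite{CHP}, work counts evaluations of the model and not the arithmetic performed on the results. To treat both problems together, let $d_0$ be the dimension of the set on which $f$ must be resolved. Thus $d_0=d-1$ for the level-set and $d_0=d$ for the function. From now on
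\begin{equation}\label{eq:s}
  s:=\gamma+(d_0-1)/r,
\end{equation}
and $\nu$ is given by \eqref{eq:nu} with this value of $s$.

\subsection{Local Approximation}\label{sec:local}

Let $U_j$ be the uniform partition of $D$ into cubes of side $h_j=2^{-j}h_0$, and put $\eta_j=h_j^r$. For $\square\in U_j$, let $I_j^\square$ be tensor-product Lagrange interpolation at a scaled copy of a fixed grid of $\lceil r\rceil^d$ nodes. Its Lebesgue constant does not depend on the cell, and it reproduces polynomials of degree $\lceil r\rceil-1$. Hence there is $c_I=c_I(d,r,K)\ge1$ such that
\[
  |I_j^\square\tilde G_{\eta_j}(\cdot,\omega)-G(\cdot,\omega)|\le c_I\eta_j\quad\text{on }\square .
\]
We choose $h_0=1/\lceil3c_I+K\rceil$. With this choice, Assumption~\ref{ass:density} will only be needed for $t\le1$.

The algorithm runs in stages $k=0,\dots,L$, and stage $k$ estimates $f$ on cells of $U_k$. It uses the following approximations of a sample, where $\square$ is the cell of $U_j$ containing $x$:
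\begin{equation}\label{eq:surrogate}
  G_j(x,\omega):=
  \begin{cases}
    \big(I_j^\square\tilde G_{\eta_j}(\cdot,\omega)\big)(x), & j\le k,\\
    \tilde G_{\eta_j}(x,\omega), & j>k .
  \end{cases}
\end{equation}
In both cases $|G_j-G|\le c_I\eta_j$. Put $\Delta_0=\ind{G_0>0}$ and $\Delta_\ell=\ind{G_\ell>0}-\ind{G_{\ell-1}>0}$ for $\ell\ge1$.

To evaluate $\Delta_\ell(x,\omega)$, we request $G_0(x,\omega),\dots,G_\ell(x,\omega)$ in this order. We stop and return $0$ as soon as $|G_j(x,\omega)|>2c_I\eta_j$ for some $j<\ell$. The interpolant of a sample on a cell is built when it is first requested and is then stored, so further requests in that cell need no solver call.

\begin{lemma}\label{lem:lazy}
This procedure returns $\Delta_\ell(x,\omega)$. Moreover, for $j,\ell\ge1$,
\begin{enumerate}
\item[(i)] $\Delta_\ell(x,\omega)\ne0$ only if $|G(x,\omega)|\le c_I\eta_{\ell-1}$;
\item[(ii)] $G_j(x,\omega)$ is requested only if $|G(x,\omega)|\le3c_I\eta_{j-1}$.
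\end{enumerate}
\end{lemma}
\begin{proof}
If $|G|>c_I\eta_{\ell-1}$, then $G_{\ell-1}$ and $G_\ell$ both have the sign of $G$, which gives (i). A stop at $j<\ell$ implies $|G|>c_I\eta_j\ge c_I\eta_{\ell-1}$, so the returned value $0$ is correct. Finally, $G_j$ is requested only if $|G_{j-1}|\le2c_I\eta_{j-1}$, which gives (ii).
\end{proof}

We now fix the parameters. The final cell size, the stage tolerances and the finest sample levels are
\[
  H:=h_L,\qquad \tau:=H^\alpha,\qquad \tau_k:=2^{(L-k)/4}\tau,\qquad J_k:=\min\{j\ge0:\eta_j\le\tau_k\}.
\]
Note that $\tau_k\le h_k$, $J_k\le J_L$ and $\eta_{J_k}\asymp\tau_k$. Next, let
\[
  V_\ell:=\frac{\eta_\ell^2}{H\vee\eta_\ell},\qquad n_\ell:=\lceil H/\eta_\ell\rceil .
\]
These satisfy
\begin{equation}\label{eq:V}
  \eta_\ell^2\le V_\ell\le\eta_\ell\le n_\ell V_\ell\le2\eta_\ell,
  \qquad V_\ell\le(\eta_\ell/\eta_j)V_j\quad\text{for }j\le\ell .
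\end{equation}
The product of variance and cost at tolerance $\eta$ will be described by
\begin{equation}\label{eq:Phi}
  \Phi_H(\eta):=\frac{\eta^{2-\gamma}}{(H\vee\eta)\,(H\vee\eta^{1/r})^{d_0-1}}
  =\begin{cases}
    \eta^{1-s}, & H\le\eta\le1,\\
    H^{-1}\eta^{2-s}, & H^r\le\eta\le H,\\
    H^{-d_0}\eta^{2-\gamma}, & 0<\eta\le H^r .
  \end{cases}
\end{equation}
Accordingly, the sample sizes are
\begin{equation}\label{eq:N}
  N_{k,\ell}:=\left\lceil\frac{S\,V_\ell}{\pb\,\tau_k^2\sqrt{\Psi_\ell}}\right\rceil,
  \qquad
  \Psi_\ell:=\frac{\eta_\ell}{\pb}+\sum_{j=1}^{\ell}\frac{\eta_\ell}{\eta_j}\Phi_H(\eta_j),
  \qquad
  S:=\sum_{\ell=0}^{J_L}\sqrt{\Psi_\ell}.
\end{equation}

For $\square\in U_k$, let $\Pi^\square$ be the $L^2(\square)$ projection onto polynomials of total degree at most $\lceil\alpha\rceil-1$. Write
\[
  \Pi^\square u(x)=\frac1{\mu(\square)}\int_\square R_\square(x,z)u(z)\,d\mu(z).
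\]
By scaling, $|R_\square|\le c_R$ for a constant $c_R=c_R(d,\alpha)$. Since $\Pi^\square$ reproduces polynomials, for all $x,x'\in\square$ we have
\begin{equation}\label{eq:proj}
  |\Pi^\square f(x)-f(x)|\lesssim h_k^\alpha,\qquad |\Pi^\square f(x')-f(x)|\le c_RKh_k .
\end{equation}

\begin{definition}\label{def:estimator}
At stage $k$, draw independent samples $\omega_{\ell,i}\sim\PP$ for $0\le\ell\le J_k$ and $1\le i\le N_{k,\ell}$. The same samples serve all cells. For each cell $\square\in U_k$ under consideration, draw independent uniform test points $X_{\ell,i,m}\in\square$, $1\le m\le n_\ell$, and set
\[
  Q^\square_{\ell,i}(x):=\frac1{n_\ell}\sum_{m=1}^{n_\ell}R_\square(x,X_{\ell,i,m})\,\Delta_\ell(X_{\ell,i,m},\omega_{\ell,i}),
  \qquad
  \hat f_k^\square:=-1+\frac1{\pb}\sum_{\ell=0}^{J_k}\frac1{N_{k,\ell}}\sum_{i=1}^{N_{k,\ell}}Q^\square_{\ell,i}.
\]
\end{definition}

The correction $\Delta_\ell$ is supported in a thin layer around the zero set of the sample. Averaging across this layer lowers its second moment from $\pb\eta_\ell$ to $\pb V_\ell$, which is the main point of the next proof.

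\begin{proposition}\label{prop:mse}
Under Assumptions~\ref{ass:solver}, \ref{ass:density} and \ref{ass:smooth}, for all $\square\in U_k$ and $x\in\square$,
\[
  \E\big[|\hat f_k^\square(x)-\Pi^\square f(x)|^2\big]\lesssim\tau_k^2 .
\]
If $\alpha=1$, Assumption~\ref{ass:density}(b) is not needed.
\end{proposition}
\begin{proof}
The sum over $\ell$ telescopes in expectation, so $\E[\hat f_k^\square]=\Pi^\square(\pb^{-1}\PP[G_{J_k}>0]-1)$. At every point,
\[
  \big|\PP[G_{J_k}>0]-\PP[G>0]\big|\le\PP[|G|\le c_I\eta_{J_k}]\lesssim\pb\,\tau_k .
\]
The bias is therefore $\mathcal O(\tau_k)$.

Let $\ell\ge1$ and $\theta=\theta_\square(c_I\eta_{\ell-1})$. Given the sample, the number of test points with $|G|\le c_I\eta_{\ell-1}$ is binomial with parameters $n_\ell$ and $\theta$. By Lemma~\ref{lem:lazy}(i),
\[
  \E[Q^\square_{\ell,i}(x)^2]\le c_R^2\big(\E[\theta]/n_\ell+\E[\theta^2]\big).
\]
Assumption~\ref{ass:density}(a) gives $\E[\theta^2]\le\E[\theta]\lesssim\pb\eta_\ell$. Part (b) gives $\E[\theta^2]\lesssim\pb\eta_\ell^2/H$, because $h_k\ge H$. With \eqref{eq:V} we conclude that
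\begin{equation}\label{eq:second}
  \E[Q^\square_{\ell,i}(x)^2]\lesssim\pb\,V_\ell .
\end{equation}
If $\alpha=1$, then $\eta_\ell\gtrsim\tau_k\ge H$ for $\ell\le J_k$, so $V_\ell\asymp\eta_\ell$ and part (a) suffices. The bound \eqref{eq:second} also holds for $\ell=0$, since $V_0\asymp1$ and $\E[\Delta_0]\le\PP[G>0]+\PP[|G|\le c_I\eta_0]\lesssim\pb$. By independence and \eqref{eq:N},
\[
  \operatorname{Var}[\hat f_k^\square(x)]\lesssim\sum_{\ell=0}^{J_k}\frac{V_\ell}{\pb N_{k,\ell}}
  \le\frac{\tau_k^2}{S}\sum_{\ell=0}^{J_k}\sqrt{\Psi_\ell}\le\tau_k^2 . \qedhere
\]
\end{proof}

\subsection{The Adaptive Algorithm}

Fix a constant $a\ge c_RK$, and let $x_\square$ be the centre of $\square$. Algorithm~\ref{alg} maintains collections $\A_k\subset U_k$ of active cells. It adapts in two ways. The outer loop follows $\mathcal L_0$, and inside the active cells the procedure of Lemma~\ref{lem:lazy} follows the zero set of each sample.

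\begin{algorithm}[ht]
\caption{Level-set approximation with sample-wise refinement.}\label{alg}
\begin{algorithmic}
\Require the parameters $d,r,\alpha,\gamma,K,\pb$ and the final level $L$.
\State Set $\A_0=U_0$, $\A_1=\dots=\A_L=\emptyset$ and $\Lhat=\emptyset$;
\For{$k=0,\dots,L$}
  \State Compute $\hat f_k^\square$ for all $\square\in\A_k$, with fresh samples and test points;
  \For{each $\square\in\A_k$}
    \If{$k=L$}
      \State Add $\{x\in\square:\hat f_L^\square(x)\le0\}$ to $\Lhat$;
    \ElsIf{$|\hat f_k^\square(x_\square)|\le2ah_k$}
      \State Add the $2^d$ children of $\square$ to $\A_{k+1}$;
    \ElsIf{$\hat f_k^\square(x_\square)<0$}
      \State Add $\square$ to $\Lhat$;
    \EndIf
  \EndFor
\EndFor
\State Return $\Lhat$.
\end{algorithmic}
\end{algorithm}

The collections $\A_0,\dots,\A_k$ are determined before stage $k$, and the value of $\hat f_k^\square$ does not depend on which other cells are active. Hence Proposition~\ref{prop:mse} holds conditionally on the earlier stages. Writing $e_k^\square:=\hat f_k^\square(x_\square)-\Pi^\square f(x_\square)$, we obtain from \eqref{eq:proj} that
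\begin{equation}\label{eq:centre}
  |\hat f_k^\square(x_\square)-f(x)|\le|e_k^\square|+ah_k\qquad\text{for all }x\in\square .
\end{equation}

\section{Complexity Analysis}\label{sec:analysis}

Sections~\ref{sec:work} and \ref{sec:error} bound the work and the error of Algorithm~\ref{alg} under the four assumptions. Section~\ref{sec:lower} bounds the work of arbitrary algorithms from below, and Section~\ref{sec:cost} combines the results.

\subsection{Work Analysis}\label{sec:work}

We first count the active cells, in analogy with \cite[Corollary 3.3]{CHP}.

\begin{lemma}\label{lem:cells}
For $0\le k\le L$ we have $\E[\#\A_k]\lesssim h_k^{-(d-1)}$.
\end{lemma}
\begin{proof}
The case $k=0$ holds because $h_0$ is a constant. Let $k<L$ and $x\in\square\in\A_k$, and suppose that $|f(x)|\ge6ah_k$. If $\square$ is refined, then \eqref{eq:centre} gives $|e_k^\square|\ge|f(x)|-3ah_k\ge|f(x)|/2$. By Chebyshev's inequality and $\tau_k\le h_k$, this has conditional probability $\mathcal O(h_k^2/f(x)^2)$. Thus every $x\in D$ lies in a cell of $\A_{k+1}$ with probability $\mathcal O(\min\{1,h_k^2/f(x)^2\})$. Integrating and using \eqref{eq:margin}, we get $h_{k+1}^d\,\E[\#\A_{k+1}]\lesssim h_k$.
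\end{proof}

A given sample is interpolated on only a small fraction of these cells. This saves a second dimension, and it confines the factor $\pb^{-1}$ to the coarsest solves.

\begin{lemma}\label{lem:stage}
Suppose that the collections $\A_j\subset U_j$, $j\le k$, are determined before stage $k$, contain all ancestors of cells in $\A_k$, and satisfy $\E[\#\A_j]\lesssim h_j^{-d_0}$. Then the expected work of computing $\hat f_k^\square$ for all $\square\in\A_k$ is $\mathcal O(\tau_k^{-2}S^2)$.
\end{lemma}
\begin{proof}
Let $C_\ell$ be the expected work spent on one sample $\omega_{\ell,i}$. Its interpolants on $U_0$ cost $\mathcal O(1)$.

Let $1\le j\le\min\{k,\ell\}$. An interpolant on $\square'\in U_j$ costs $\mathcal O(\eta_j^{-\gamma})$. By Lemma~\ref{lem:lazy}(ii), it is built only if $\square'\in\A_j$ and $|G|\le3c_I\eta_{j-1}$ somewhere in $\square'$. The latter implies $|G(x_{\square'},\omega_{\ell,i})|\le(3c_I+K)h_{j-1}$. This event is independent of $\A_j$ and has probability $\mathcal O(\pb h_j)$.

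Let $k<j\le\ell$. Each of the $n_\ell\,\#\A_k$ test points causes a call with tolerance $\eta_j$ with conditional probability $\mathcal O(\pb\eta_j)$, again by Lemma~\ref{lem:lazy}(ii). Altogether,
\[
  C_\ell\lesssim1+\pb\sum_{1\le j\le\min\{k,\ell\}}h_j^{1-d_0}\eta_j^{-\gamma}
  +\pb\sum_{k<j\le\ell}n_\ell\,h_k^{-d_0}\eta_j^{1-\gamma}.
\]
In the first sum $h_j\ge H$. In the second, $h_k\ge H\vee h_j\ge H\vee\eta_j$. So \eqref{eq:V} and \eqref{eq:Phi} give, respectively,
\[
  V_\ell\,h_j^{1-d_0}\eta_j^{-\gamma}\le\frac{\eta_\ell}{\eta_j}\Phi_H(\eta_j),
  \qquad
  V_\ell\,n_\ell\,h_k^{-d_0}\eta_j^{1-\gamma}\le2\,\frac{\eta_\ell}{\eta_j}\Phi_H(\eta_j).
\]
Hence $V_\ell C_\ell/\pb\lesssim\Psi_\ell$. The number inside the ceiling in \eqref{eq:N} is at least $\eta_\ell^2/\tau_k^2\gtrsim1$ for $\ell\le J_k$, so rounding up costs only a constant factor. Therefore
\[
  \sum_{\ell=0}^{J_k}N_{k,\ell}C_\ell\lesssim\frac{S}{\tau_k^2}\sum_{\ell=0}^{J_k}\frac{V_\ell C_\ell}{\pb\sqrt{\Psi_\ell}}\lesssim\frac{S^2}{\tau_k^2}. \qedhere
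\]
\end{proof}

It remains to evaluate $S$. Call the parameters \emph{critical} if $s\in\{1,2\}$ or $\gamma=2$. Put $\lambda(\eps)=\log^2(1/\eps)$ for critical parameters and $\lambda(\eps)=1$ otherwise.

\begin{lemma}\label{lem:S}
For every $H\in(0,1)$ and $\tau=H^\alpha$,
\begin{equation}\label{eq:max}
  \tau^{-2}\max_{\tau\le\eta\le1}\Phi_H(\eta)=\tau^{-\nu}.
\end{equation}
With the parameters of Section~\ref{sec:local}, $\tau^{-2}S^2\lesssim\pb^{-1}\tau^{-2}+\tau^{-\nu}\lambda(\tau)$.
\end{lemma}
\begin{proof}
Write $\Phi_H(H^t)=H^{-\varphi(t)}$ for $t\in[0,\alpha]$. By \eqref{eq:Phi}, $\varphi$ is continuous and piecewise linear, with $\varphi(0)=0$. Its successive slopes are $s-1\ge s-2\ge\gamma-2$, on intervals of lengths $1$, $\min\{r,\alpha\}-1$ and $(\alpha-r)_+$. As the slopes do not increase, the maximum of $\varphi$ is the sum of the positive slopes times the corresponding lengths. This sum is $\alpha(\nu-2)$, which proves \eqref{eq:max}.

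Since the square root is subadditive and $\eta_\ell/\eta_j=2^{-r(\ell-j)}$,
\[
  S\lesssim\pb^{-1/2}+\sum_{j=1}^{J_L}\sqrt{\Phi_H(\eta_j)} .
\]
All $\eta_j$ in this sum satisfy $\tau\lesssim\eta_j\le1$, and $\Phi_H$ changes by a bounded factor when its argument does. Each term is thus $\mathcal O(\tau^{1-\nu/2})$. By \eqref{eq:Phi}, the sum splits into at most three geometric sums. For non-critical parameters none has ratio $1$, so each is bounded by a multiple of its largest term. For critical parameters we use $J_L\lesssim\log(1/\tau)$.
\end{proof}

\subsection{Error Analysis}\label{sec:error}

\begin{lemma}\label{lem:error}
The output of Algorithm~\ref{alg} satisfies $\E[\mu(\Lhat\triangle\Lin)]\lesssim\tau$.
\end{lemma}
\begin{proof}
Suppose that a cell $\square\in\A_k$ with $k<L$ is not refined and contains a misclassified point $x$. Then $|\hat f_k^\square(x_\square)-f(x)|>2ah_k$, so $|e_k^\square|>ah_k$ by \eqref{eq:centre}. This has conditional probability $\mathcal O(\tau_k^2/h_k^2)$. By Lemma~\ref{lem:cells}, the expected total volume of such cells is at most a constant times
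\[
  \sum_{k<L}h_k\,\frac{\tau_k^2}{h_k^2}=\frac{\tau^2}{H}\sum_{k<L}2^{-(L-k)/2}\lesssim\tau,
\]
where we used $\tau\le H$.

A point $x\in\square\in\A_L$ is misclassified only if $|\hat f_L^\square(x)-f(x)|\ge|f(x)|$. By Proposition~\ref{prop:mse} and \eqref{eq:proj}, the left-hand side has conditional second moment $\mathcal O(\tau^2)$. The probability of misclassification is therefore $\mathcal O(\min\{1,\tau^2/f(x)^2\})$, and \eqref{eq:margin} completes the proof.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

We encode a binary array in $G$ in such a way that a solver call reveals at most one entry, while the level-set depends on the row means. The following lemma is a version of the standard bound for estimating means.

\begin{lemma}\label{lem:array}
Let $n\ge1$, $q\ge2$ and $m\ge4$ be integers, and let $M=q^2m^2$. Independently for $i=1,\dots,n$, draw a uniform sign $\sigma_i$ and then draw row $i$ of $A\in\{0,1\}^{n\times M}$ uniformly among the rows with mean $(1+\sigma_i/m)/q$. Suppose that a randomized procedure reads entries of $A$ adaptively, at most $2^{-13}nqm^2$ of them in expectation, and returns signs $\hat\sigma_i$. Then
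\[
  \frac1n\sum_{i=1}^n\Pr[\hat\sigma_i\ne\sigma_i]\ge\frac14 .
\]
\end{lemma}
\begin{proof}
Fix $i$. Let $T_i$ be the number of distinct entries read in row $i$, and let $t_0=\lfloor2^{-10}qm^2\rfloor$. Modify the procedure so that it stops with an arbitrary guess when it is about to exceed $t_0$ such reads, and add dummy reads if it makes fewer. Condition on the other rows and on the internal randomness. The modified guess is then a function of the $t_0$ bits read.

Row $i$ contains $qm(m+\sigma_i)$ ones. After $t<t_0$ reads which found $u$ ones, any unread entry equals one with probability
\[
  p_\pm=\frac{qm(m\pm1)-u}{M-t}\qquad\text{when }\sigma_i=\pm1 .
\]
At least $qm^2/2$ ones and $M/4$ zeros remain. Hence $p_\pm\ge1/(2q)$, $1-p_\pm\ge1/4$ and $p_+-p_-\le4/(qm)$. The Kullback--Leibler divergence between the two laws of the next bit is at most
\[
  \frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{128}{qm^2}.
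\]
By the chain rule, the divergence for all $t_0$ bits is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$, so the modified guess is wrong with probability at least $3/8$. Removing the conditioning and the modification, we obtain
\[
  \Pr[\hat\sigma_i\ne\sigma_i]\ge\frac38-\Pr[T_i>t_0]\ge\frac38-\frac{2^{10}\,\E[T_i]}{qm^2}.
\]
Averaging over $i$ gives the claim.
\end{proof}

\begin{proposition}\label{prop:lower}
There are $K_0=K_0(d,r,\alpha)$ and $\eps_0=\eps_0(d)>0$ with the following property. For $K\ge K_0$ and $\eps\le\eps_0$, both $W_{\mathrm{set}}(\eps)$ and $W_{\mathrm{fun}}(\eps)$ are $\gtrsim\pb^{-1}\eps^{-2}+\eps^{-\nu}$, with $d_0=d-1$ and $d_0=d$ respectively.
\end{proposition}
\begin{proof}
Consider an algorithm with expected error at most $\eps$ and expected work at most $W<\infty$ on every admissible instance. Put $c_*=3^{1-d_0}/6$ and $\delta=300\eps/c_*$, and take $\eps_0$ so small that $\delta\le1/4$. In this proof $H=\delta^{1/\alpha}$.

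\emph{Step 1: scales.} Fix an integer $m$ with $4\le m\le1/\delta$, and let $\eta=m\delta$. Choose reciprocals of integers $b$ and $w$ with
\[
  H\vee\eta\le b\le2(H\vee\eta),\qquad H\vee\eta^{1/r}\le w\le2(H\vee\eta^{1/r}).
\]
Write the last $d_0$ coordinates of $x$ as $(v,z)\in[0,1]\times[0,1]^{d_0-1}$. Divide $[0,1]^{d_0}$ into the $n=b^{-1}w^{1-d_0}$ boxes
\[
  B_i=b\,(j+[0,1])\times w\,(\mathbf k+[0,1]^{d_0-1}),\qquad i=(j,\mathbf k).
\]
Fix a smooth $\psi:\R\to[0,1]$ which is supported in $[1/4,3/4]$ and equals $1$ on $[1/3,2/3]$. Set $\psi_j(u)=\psi(u/b-j)$ and $\phi_{\mathbf k}(z)=\prod_l\psi(z_l/w-k_l)$. If $d_0=1$, there is a single index $\mathbf k$ and $\phi_{\mathbf k}=1$.

\emph{Step 2: the instances.} Take $(\sigma,A)$ as in Lemma~\ref{lem:array} with $q=2$. Each outcome defines one instance, as follows. Being atomless, $\Omega$ carries independent variables $T,Z,\zeta,\xi_*,\iota$, where $Z$ is uniform on $[-1,2]$, $\zeta$ is uniform on $[0,1]$, $\xi_*$ is a uniform sign and $\iota$ is uniform on $\{1,\dots,M\}$. The variable $T$ selects one of the cases in \eqref{eq:instance}. These functions of $\omega$ do not depend on $A$ and may be known to the algorithm. Define
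\begin{equation}\label{eq:xi}
  \xi_{\mathbf k}:=
  \begin{cases}
    2A_{(j,\mathbf k),\iota}-1 & \text{if }\zeta<\psi_j(Z)\text{ for some (necessarily unique) }j,\\
    \xi_* & \text{otherwise},
  \end{cases}
\end{equation}
and
\begin{equation}\label{eq:instance}
  G(x,\omega):=
  \begin{cases}
    x_1-Z & \text{with probability }\pb/2,\\
    Z-v & \text{with probability }\pb/2,\\
    v-Z+\frac{\eta}{12}\sum_{\mathbf k}\xi_{\mathbf k}\phi_{\mathbf k}(z) & \text{with probability }\pb/2,\\
    2 & \text{with probability }\pb/4,\\
    -2 & \text{otherwise}.
  \end{cases}
\end{equation}
For tolerances of at least $\eta$, the solver omits the sum in the third case. All its other answers are exact. So a call depends on $A$ only if it costs at least $\eta^{-\gamma}$, and it then depends on at most one entry, which is determined by $(x,\omega)$.

\emph{Step 3: the failure probability.} For fixed $A$ we have $\E[\xi_{\mathbf k}\mid Z=u]=m^{-1}\sum_j\sigma_{(j,\mathbf k)}\psi_j(u)$. Let $z$ lie in the cube with index $\mathbf k$, and put $\varrho=\eta\phi_{\mathbf k}(z)/12$. In the third case of \eqref{eq:instance}, the conditional failure probability is
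\[
  \frac13\left(v-\varrho+1+\int_{v-\varrho}^{v+\varrho}\frac{1+\E[\xi_{\mathbf k}\mid Z=u]}2\,du\right)
  =\frac13\Big(v+1+\sum_i\sigma_ig_i(v,z)\Big),
\]
where
\begin{equation}\label{eq:g}
  g_{(j,\mathbf k)}(v,z):=\frac{\delta}{24}\,\phi_{\mathbf k}(z)\int_{-1}^1\psi\Big(\frac vb-j+t\,\frac{\eta}{12b}\,\phi_{\mathbf k}(z)\Big)\,dt .
\end{equation}
In the first two cases it is $(x_1+1)/3$ and $(2-v)/3$. Adding all cases gives
\begin{equation}\label{eq:f}
  f(x)=\frac16\Big(x_1-\frac12+\sum_i\sigma_ig_i(v,z)\Big).
\end{equation}
Since $\eta\le b$, the function $g_i$ is supported in the interior of $B_i$. It equals $\delta/12$ on the smaller box $B_i^*$ given by $v/b-j\in[5/12,7/12]$ and $z/w-\mathbf k\in[1/3,2/3]^{d_0-1}$. This box has volume $c_*/n$.

\emph{Step 4: admissibility.} The derivatives of order $l$ of the perturbation in \eqref{eq:instance} are $\mathcal O(\eta w^{-l})$. By \eqref{eq:g} and $\eta\le b$, those of $\sum_i\sigma_ig_i$ are $\mathcal O(\delta\min\{b,w\}^{-l})$. Interpolating between consecutive integer orders gives
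\[
  [G(\cdot,\omega)]_r\le C(1+\eta w^{-r})\le2C,\qquad [f]_\alpha\le C(1+\delta H^{-\alpha})=2C,
\]
with $C=C(d,r,\alpha)$. Clearly $|f|\le1$. A union bound over the two values of $\xi_{\mathbf k}$ shows that $\PP[|G(x,\cdot)|\le t]\le4\pb t/3$ for $t\le1$. Every sample other than $\pm2$ has slope $\pm1$ in one coordinate, so Assumption~\ref{ass:density}(b) follows from Remark~\ref{rem:b}. If $d_0=d-1$, then $\partial f/\partial x_1=1/6$, so $\mu(\{|f|\le t\})\le12t$. Hence all instances are admissible for a suitable $K_0$.

\emph{Step 5: recovering the signs.} For the level-set problem, \eqref{eq:f} shows that $f$ has sign $\sigma_i$ throughout $\{|x_1-1/2|<\delta/12\}\times B_i^*$. Put $\hat\sigma_i=-1$ if $\Lhat$ covers at least half of this set, and $\hat\sigma_i=1$ otherwise. A wrong sign means an error of at least $c_*\delta/(12n)$ on this set. For the function problem, let $\hat\sigma_i$ be the sign of $\int_{B_i^*}(\hat f-(x_1-1/2)/6)\,d\mu$, with ties broken arbitrarily. A wrong sign means an error of at least $c_*\delta/(72n)$ on $B_i^*$.

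The algorithm can be simulated by reading at most $\eta^\gamma W$ entries of $A$ in expectation. If $\eta^\gamma W\le2^{-12}nm^2$, then by Lemma~\ref{lem:array} its error, averaged over the instances, is at least $c_*\delta/288>\eps$. This is impossible, so
\[
  W\gtrsim nm^2\eta^{-\gamma}=\delta^{-2}\eta^{2-\gamma}b^{-1}w^{1-d_0}\gtrsim\delta^{-2}\Phi_H(\eta).
\]
Every point of $[\delta,1]$ is within a factor $4$ of an allowed value $\eta=m\delta$. By \eqref{eq:max}, $W\gtrsim\delta^{-\nu}\asymp\eps^{-\nu}$.

\emph{Step 6: the rare-event term.} Now take $n=1$, $q=\lfloor1/\pb\rfloor$ and $m=\lfloor1/\delta\rfloor$ in Lemma~\ref{lem:array}. Let $G=x_1-Z$ with probability $\pb/2$, let $G=4A_{1,\iota}-2$ with probability $3\pb q/4$, and let $G=-2$ otherwise. The two stated probabilities add up to at most $1$. The solver is exact. Then
\[
  f(x)=\frac16\Big(x_1-\frac12+\frac{9\sigma_1}{2m}\Big),
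\]
and the instance is admissible as in Step 4. Since $9/(2m)\ge\delta/12$, the sign can be recovered as in Step 5, with $B_1^*=[0,1]^{d_0}$. Each call costs at least $1$ and reads at most one entry. Lemma~\ref{lem:array} therefore forces $W\gtrsim qm^2\asymp\pb^{-1}\eps^{-2}$.
\end{proof}

\subsection{Cost-Complexity}\label{sec:cost}

\begin{theorem}\label{thm:main}
Let $r,\alpha\ge1$, $\gamma\ge0$ and $K\ge K_0$. Uniformly in $\pb\in(0,1/2]$ and $\eps\in(0,\eps_0]$, the following hold.
\begin{enumerate}
\item[(i)] For $d\ge2$, with $s=\gamma+(d-2)/r$ and $\nu$ as in \eqref{eq:nu},
\[
  \pb^{-1}\eps^{-2}+\eps^{-\nu}\ \lesssim\ W_{\mathrm{set}}(\eps)\ \lesssim\ \pb^{-1}\eps^{-2}+\eps^{-\nu}\lambda(\eps).
\]
Here $\lambda(\eps)=\log^2(1/\eps)$ if $s\in\{1,2\}$ or $\gamma=2$, and $\lambda(\eps)=1$ otherwise. Algorithm~\ref{alg} attains the upper bound.
\item[(ii)] For $d\ge1$, the same bounds hold for $W_{\mathrm{fun}}(\eps)$ with $s=\gamma+(d-1)/r$.
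\end{enumerate}
If $s\le1$ or $\alpha=1$, both statements remain true without Assumption~\ref{ass:density}(b).
\end{theorem}
\begin{proof}
The lower bounds are Proposition~\ref{prop:lower}. For (i), take the smallest $L$ for which the bound of Lemma~\ref{lem:error} is at most $\eps$, so that $\tau\asymp\eps$. By Lemmas~\ref{lem:cells} and \ref{lem:stage}, the expected work is at most a constant times $\sum_k\tau_k^{-2}S^2\lesssim\tau^{-2}S^2$. Lemma~\ref{lem:S} gives the claim.

For (ii), take $\A_j=U_j$ for all $j$, run only stage $L$, and return $\hat f_L^\square$ on each cell. By Proposition~\ref{prop:mse} and \eqref{eq:proj}, the mean square error is $\mathcal O(\tau^2)$ at every point. Lemmas~\ref{lem:stage} and \ref{lem:S} do not use Assumption~\ref{ass:margin}, and they bound the work with $d_0=d$.

Assumption~\ref{ass:density}(b) entered the upper bounds only through Proposition~\ref{prop:mse}, where it is not needed for $\alpha=1$. If $s\le1$, then $\nu=2$ for every $\alpha$, so we may run the algorithm with $\alpha=1$.
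\end{proof}

Written out, the exponent for the level-set has five regimes:
\[
  \nu=\begin{cases}
    2, & s\le1,\\
    2+(s-1)/\alpha, & 1\le s\le2,\\
    s+1/\alpha, & s\ge2,\ \alpha\le r,\\
    2+(1+r(s-2))/\alpha, & s\ge2,\ \alpha\ge r,\ \gamma\le2,\\
    \gamma+(d-1)/\alpha, & \alpha\ge r,\ \gamma\ge2.
  \end{cases}
\]
It equals the exponent $\nu_{\mathrm{pt}}$ in \eqref{eq:old} exactly when $\gamma\ge2$ and either $d=2$ or $\alpha\ge r$. In all other cases it is strictly smaller. Table~\ref{tab} lists some values. Its first column has the parameters of the beam experiment in \cite{CHP}, which uses two design variables and a fixed finite element mesh; we have not verified our assumptions for that model.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$(d,r,\gamma)$ & $(2,1,0)$ & $(2,1,\frac32)$ & $(5,2,0)$ & $(10,10,0)$ & $(10,8,\frac32)$ & $(3,2,3)$\\
\midrule
$\nu_{\mathrm{pt}}$ & $2.5$ & $2.5$ & $4$ & $6.5$ & $6.5$ & $4$\\
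$\nu$ & $2$ & $2.25$ & $2.25$ & $2$ & $3$ & $4$\\
\bottomrule
\end{tabular}
\caption{The exponent obtained from \cite{CHP,EHM} and the optimal exponent, for $\alpha=2$.}\label{tab}
\end{table}

\section{Further Results}\label{sec:further}

This section concerns the level-set problem, so $d_0=d-1$.

\subsection{A Guarantee for All Designs at Once}

A small misclassified volume says nothing about any particular design. A uniform guarantee costs only a further logarithm.

\begin{corollary}
Let $\kappa\in(0,1/2)$. With expected work at most $\mathcal O(\log(1/(\eps\kappa)))$ times the upper bound in Theorem~\ref{thm:main}(i), one can compute a set such that, with probability at least $1-\kappa$,
\[
  \{x:\PP[G(x,\cdot)>0]\le(1-\eps)\pb\}\ \subset\ \Lhat\ \subset\ \{x:\PP[G(x,\cdot)>0]\le(1+\eps)\pb\}.
\]
\end{corollary}
\begin{proof}
The function $\hat f_k^\square-\Pi^\square f$ is a polynomial of fixed degree. By Proposition~\ref{prop:mse}, equivalence of norms and Chebyshev's inequality, its supremum on $\square$ is at most $C\tau_k$ with probability at least $3/4$, where $C$ does not depend on $a$. Take $a\ge C$. Repeat each stage independently an odd number $n$ of times, and replace $\hat f_k^\square$ by the pointwise median.

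At each point, at least half of the copies have an error no smaller than that of the median. The mean square error thus at most doubles, Lemma~\ref{lem:cells} still applies, and the work grows by a factor $\mathcal O(n)$. By Hoeffding's inequality, the median is within $C\tau_k$ of $\Pi^\square f$ on all of $\square$, except with probability $e^{-n/8}$. There are at most $2H^{-d}$ cells in total, so $n\asymp\log(1/(H\kappa))$ makes this hold on all active cells with probability at least $1-\kappa$.

On that event $|e_k^\square|\le ah_k$, so no point is misclassified at a stage $k<L$. At stage $L$ the error in $f$ is uniformly $\mathcal O(\tau)$. Choosing $\tau$ as a small multiple of $\eps$ proves the claim.
\end{proof}

\subsection{Unbounded Regularity Constants}

For models with lognormal coefficients, the constants in Assumption~\ref{ass:solver} are typically unbounded but have all moments. This does not change the exponent.

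\begin{corollary}
Fix $\pb$. Replace the bounds in Assumption~\ref{ass:solver} by $[G(\cdot,\omega)]_r\le B(\omega)$ and $|\tilde G_\eta-G|\le B(\omega)\eta$, where $B\in L^p(\Omega)$ for all $p<\infty$ and the values of $B$ are unknown. Then, for every $\kappa>0$, expected error $\eps$ is attained with expected work $\mathcal O(\eps^{-\nu-\kappa})$ as $\eps\to0$. The constant may also depend on $\kappa$, $\pb$ and the law of $B$.
\end{corollary}
\begin{proof}
Let $\Lambda=\eps^{-\kappa'}$ with $\kappa'>0$. By Markov's inequality, $\PP[B>\Lambda]$ decays faster than any power of $\eps$. Define a truncated model by setting $G=\tilde G_\eta=-2$ on $\{B>\Lambda\}$. It still satisfies Assumption~\ref{ass:density}. Its samples are $\Lambda$-Lipschitz, and we may take $c_I\asymp\Lambda$ and $h_0\asymp1/\Lambda$.

Run Algorithm~\ref{alg} on the truncated model, but compare its estimates with the original $f$. This adds at most $c_R\,\pb^{-1}\PP[B>\Lambda]$ to the bias in Proposition~\ref{prop:mse}, which is negligible. Apart from that, the estimates in Sections~\ref{sec:local}--\ref{sec:error} are only multiplied by fixed powers of $c_I$, $\Lambda$ and $1/h_0$. Hence $\tau\asymp\eps\Lambda^{-C}$ gives error at most $\eps/2$ with work $\mathcal O(\Lambda^{C'}\eps^{-\nu}\log^2(1/\eps))$, where $C$ and $C'$ do not depend on $\kappa'$.

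The run on the original model is identical unless some drawn sample has $B>\Lambda$. Both the number of samples and the largest possible work are polynomial in $1/\eps$. This event therefore contributes $o(\eps)$ to the expected error and to the expected work. Take $\kappa'<\kappa/C'$.
\end{proof}

\subsection{Degenerate Samples}

Assumption~\ref{ass:density}(b) cannot be dropped in general. Samples which fail only in thin tubes make the problem harder, even if they are quadratic polynomials.

\begin{proposition}
Let $d\ge3$ and $\alpha\ge2$, and let $K$ be large enough. If Assumption~\ref{ass:density}(b) is omitted from Definition~\ref{def:complexity}, then for every $r\ge1$ and all small $\eps$,
\[
  W_{\mathrm{set}}(\eps)\gtrsim\eps^{-2-2(\gamma-1)/\alpha}.
\]
This exponent exceeds $\nu$ whenever $\gamma>1+(d-2)/r$ and $s\le2$, for example if $(d,r,\gamma)=(3,4,3/2)$.
\end{proposition}
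\begin{proof}
We modify the proof of Proposition~\ref{prop:lower}. Let $\delta$ be a large multiple of $\eps$ and $H=\delta^{1/\alpha}$, so that $H^2\ge\delta$. Put $m=4\lceil H^2/\delta\rceil$, $\eta=m\delta\in[4H^2,8H^2]$ and $\varrho=\sqrt\eta/12$. Let $b\in[\sqrt\eta,2\sqrt\eta]$ be the reciprocal of an integer. Divide $[0,1]^2$ into $n=b^{-2}$ squares with bumps $\psi_i(u)=\psi(u_1/b-i_1)\psi(u_2/b-i_2)$, and take $(\sigma,A)$ with $q=2$.

Let $Z'$ be a further independent variable, uniform on $[-1,2]^2$. Set $\xi=2A_{i,\iota}-1$ if $\zeta<\psi_i(Z')$ for some $i$, and $\xi=\xi_*$ otherwise. With $x'=(x_2,x_3)$, define
\[
  G(x,\omega):=
  \begin{cases}
    x_1-Z & \text{with probability }\pb/2,\\
    \varrho^2\xi-\|x'-Z'\|_2^2 & \text{with probability }\pb/2,\\
    2 & \text{with probability }\pb\,(3/4-\pi\varrho^2/36),\\
    -2 & \text{otherwise}.
  \end{cases}
\]
The solver omits $\varrho^2\xi$ for tolerances of at least $\eta$ and is otherwise exact. Assumption~\ref{ass:solver} holds for every $r$. Assumption~\ref{ass:density}(a) holds because $\|x'-Z'\|_2^2$ has density at most $\pi/9$.

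Let $\bar\psi_i(x')$ be the mean of $\psi_i$ over the disc of radius $\varrho$ about $x'$. In the second case, the conditional failure probability is $(\pi\varrho^2/18)(1+m^{-1}\sum_i\sigma_i\bar\psi_i(x'))$. Hence
\[
  f(x)=\frac16\Big(x_1-\frac12+\frac{\pi\delta}{864}\sum_i\sigma_i\bar\psi_i(x')\Big).
\]
Since $\varrho\le b/12$, the function $\bar\psi_i$ is supported inside its square and equals $1$ on the concentric square of side $b/6$. Its derivatives of order $l$ are $\mathcal O(b^{-l})$, and $b\ge H$. So Assumptions~\ref{ass:smooth} and \ref{ass:margin} hold as in Step 4. The argument of Step 5 now gives
\[
  W\gtrsim nm^2\eta^{-\gamma}\asymp\delta^{-2}\eta^{1-\gamma}\asymp\eps^{-2-2(\gamma-1)/\alpha}. \qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the solver work needed to approximate a level-set of a failure probability, for every design dimension $d\ge2$, all smoothness orders $r,\alpha\ge1$ and every solver cost exponent. The optimal method interpolates the response before applying the failure threshold, refines each sample only where its zero set approaches the target, and averages the resulting corrections over cells. For $\gamma+(d-2)/r<1$, it delivers the whole failure region at the asymptotic cost of one Monte Carlo probability estimate.

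The results are theoretical, and several questions remain. At critical parameters our bounds differ by a factor $\log^2(1/\eps)$. The algorithm needs to know $r$, $\alpha$ and $K$, and its constants grow with $d$ and $r$. Its arithmetic cost, which comes mostly from evaluating stored polynomials, is polynomial in $1/\eps$ and $1/\pb$ but can exceed the solver work. Finally, the lower bounds rely on the absence of regularity in the random input. Importance sampling and quasi-Monte Carlo methods exploit such regularity, and the complexity of the smaller classes on which they succeed is a natural next problem.

\end{document}
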